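# Function-Independent Rates for Proximal Methods with Curvature-Dependent Steplength

Claude

*Autonomous unpublished manuscript*

Given a convex function $\phi$ that attains its minimum, we study the implicit iteration

$$(\star)\qquad x_{n+1}=x_n-\lambda_n\nabla\phi(x_{n+1}),\qquad \lambda_n=h/\kappa_n,$$

where $h>0$ and $\kappa_n$ is a curvature of $\phi$ along the gradient. A cap on the growth of $\lambda_n$ takes care of vanishing curvature. Linear convergence was known for Hessians comparable to a power of the distance to the minimizer, at a rate depending on $\phi$. We obtain rates that do not depend on $\phi$. If $\kappa_n$ is the Barzilai-Borwein secant curvature, then in any Hilbert space $|\nabla\phi(x_n)|=o(r^{-n})$, where $r>1$ solves $r(r-1)=h$, and this $r$ is optimal. If $\kappa_n$ is given by the Hessian at $x_n$, then $\limsup|\nabla\phi(x_n)|^{1/n}\le e^{-c_d\min\{h,1\}}$ for every real-analytic $\phi$ on $\mathbb R^d$, with $c_d>0$ depending only on $d$. The second result fails for functions of class $\mathcal C^\infty$, already on the line.

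*Keywords:* Convex optimization, proximal point algorithm, Barzilai-Borwein stepsize, degenerate minimizer, convex function of finite type, Bernstein inequality

*Mathematics Subject Classification:* 65K10, 90C25, 47H05, 41A17

## 1. Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $\phi:H\to\mathbb R$ be smooth and convex. Alvarez and Cabot [1] studied the system

$$(SDC)\qquad \dot x+\frac{|\nabla\phi(x)|^2}{\langle\nabla^2\phi(x).\nabla\phi(x),\nabla\phi(x)\rangle}\,\nabla\phi(x)=0 .$$

Along its trajectories the gradient norm decays exactly like $e^{-t}$, however degenerate or ill-conditioned $\phi$ may be. Baji and Cabot [2] set out to recover this property in discrete time. Much of their work concerns the proximal iteration

$$x_{n+1}=x_n-\lambda_ng_{n+1},\qquad g_n=\nabla\phi(x_n),\tag{1}$$

with either $\lambda_n=h/\kappa_n$ or $\lambda_n=hb_n$, where

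$$\kappa_n=\frac{\langle\nabla^2\phi(x_n).g_n,g_n\rangle}{|g_n|^2},\qquad b_n=\frac{|x_n-x_{n-1}|^2}{\langle g_n-g_{n-1},x_n-x_{n-1}\rangle}.\tag{2}$$

The first choice is their Proximal Point with Curvature algorithm (PPC). The second uses the quotient of Barzilai and Borwein [3], and we call it Proximal Point with Secant (PPS). Linear convergence of both is proved in [2] under the hypothesis

$$(\mathcal H)\qquad m|x-\bar x|^q\,I\preceq\nabla^2\phi(x)\preceq M|x-\bar x|^q\,I .$$

This excludes a function as simple as $x^2+y^4$, and the convergence factors obtained tend to $1$ as $M/m\to\infty$. So the question of a discrete rate independent of $\phi$ remained open. We answer it for both algorithms.

For (PPS), convexity and the existence of a minimizer suffice. We prove that $|g_n|=o(r^{-n})$ with $r(r-1)=h$, even for maximal monotone operators, see Theorem 3.1. For $h=1$, $r$ is the golden ratio. We also find the optimal rate under each Łojasiewicz exponent, allow relative errors in (1), and describe all the convergence curves that can occur in finite dimension, see Theorems 3.3 and 3.5.

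For (PPC), regularity decides the answer. On convex polynomials there is a rate depending only on $h$ and the degree, see Theorem 4.1. Our main result, Theorem 4.3, gives a rate depending only on $h$ and $d$ for all real-analytic convex functions on $\mathbb R^d$ that have a minimizer. Neither the conditioning nor the orders of vanishing enter. The proof uses a Bernstein inequality for weighted homogeneous polynomials whose constant is independent of the degree, see Proposition 5.1. For $\mathcal C^\infty$ functions, convergence can be sublinear, see Theorem 4.5.

Classical estimates for (1) are expressed in terms of the steplengths [6, 12, 16]. They give linear convergence if one prescribes geometrically growing $\lambda_n$, and a trust-region mechanism with a similar effect is studied in [13]. Here no growth is imposed: the steplengths are read from the curvature, and they stay bounded if $\phi$ is strongly convex. As in [2], we count implicit steps and do not estimate their cost. Explicit schemes behave differently and are not treated. The explicit Barzilai-Borwein method can fail on strongly convex functions [8], while suitable adaptive explicit steps give nearly linear local convergence under fourth-order growth [10, 11].

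## 2. Basic inequalities

In this section $A$ is a monotone operator on $H$, $g_n\in Ax_n$, $\lambda_n>0$, and

$$|x_{n+1}-x_n+\lambda_ng_{n+1}|\le\sigma|x_{n+1}-x_n|\tag{3}$$

for some $\sigma\in[0,1[$. The exact iteration corresponds to $\sigma=0$. All algorithms stop when $g_n=0$, so we assume throughout that this never happens. We put

$$\omega=\sqrt{1-\sigma^2},\qquad \rho_n=|g_{n-1}|/|g_n| ,$$

and a positive number divided by zero is read as $+\infty$.

**Lemma 2.1.** *For $n\ge1$ we have $\rho_n\ge\omega$ and*

$$b_n\ge\frac{\lambda_{n-1}}{(1+\sigma)(\rho_n-\omega)}.$$

**Proof.** Let $s=x_{n-1}-x_n$ and $\lambda=\lambda_{n-1}$. By (3), $\lambda|g_n|\le(1+\sigma)|s|$ and

$$2\lambda\langle g_n,s\rangle\ge\lambda^2|g_n|^2+\omega^2|s|^2\ge2\omega\lambda|g_n||s|.\tag{4}$$

Hence $0\le\langle g_{n-1}-g_n,s\rangle\le(\rho_n-\omega)|g_n||s|$, and both assertions follow. $\square$

Thus a step that barely reduces the gradient makes the next secant steplength large. The following lemma quantifies this exchange.

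**Lemma 2.2.** *Let $\gamma\in[-1,1]$ and $r>1$. Set $\alpha=r^{1-\gamma}(r-\omega)$, $\beta=r/(r-\omega)$ and $u_n=r^n|g_n|$. Assume that $r^{1-\gamma}(r/\omega)^\beta\le\Gamma\le+\infty$ and*

$$\lambda_n\ge\lambda_{n-1}\min\Big\{\Gamma,\frac{\alpha}{\rho_n-\omega}\Big\}\qquad(n\ge1).\tag{5}$$

*Then*

$$\lambda_n\ge\lambda_0\,r^{(1-\gamma)n}(u_n/u_0)^\beta .\tag{6}$$

*If moreover $\lambda_n|g_{n+1}|^2=O(|g_n|^{1+\gamma})$, then $(u_n)$ is bounded.*

**Proof.** Since $\beta>1$, Bernoulli's inequality gives

$$(\rho_n/r)^\beta\ge1+\beta(\rho_n/r-1)=\frac{\rho_n-\omega}{r-\omega}.$$

So $\alpha/(\rho_n-\omega)\ge r^{1-\gamma}(r/\rho_n)^\beta$. The same lower bound holds for $\Gamma$, because $\rho_n\ge\omega$. As $r/\rho_n=u_n/u_{n-1}$, multiplying the inequalities (5) yields (6).

Under the additional assumption, (6) gives $u_{n+1}\le Cu_n^{e}$ with $e=(1+\gamma-\beta)/2<1$. Hence $u_{n+1}\le u_n$ whenever $u_n\ge C^{1/(1-e)}$. Since always $u_{n+1}\le(r/\omega)u_n$, the sequence is bounded. $\square$

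## 3. Proximal point with secant algorithm

### 3.1. Algorithm (PPS)

Let $A$ be maximal monotone, $h>0$ and $\Gamma\in\,]1,+\infty]$. Starting from $g_0\in Ax_0$ and $\lambda_0>0$, we consider

$$(PPS)\qquad x_{n+1}=x_n-\lambda_ng_{n+1},\quad g_{n+1}\in Ax_{n+1},\qquad\lambda_{n+1}=\min\{\Gamma\lambda_n,\ hb_{n+1}\}.$$

The cap $\Gamma$, a device also used in [14], only serves to define the step when $b_{n+1}=+\infty$. The value $\Gamma=+\infty$ is allowed whenever this does not occur, and gives the algorithm of [2].

**Theorem 3.1.** *Assume that $S=A^{-1}(0)$ is nonempty, and set*

$$R=\operatorname{dist}(x_0,S),\qquad r=\frac{1+\sqrt{1+4h}}2,\qquad\beta=\frac r{r-1}.$$

*If $\Gamma\ge r^{1+\beta}$, then every sequence generated by (PPS) satisfies*

$$|g_{n+1}|\le r^{-n}\max\{|g_0|,\ R/\lambda_0\}\qquad(n\ge0).$$

*Moreover $|g_n|=o(r^{-n})$, and $(x_n)$ converges weakly to a point of $S$. The same conclusions hold for any steplengths with $\lambda_n\ge\min\{\Gamma\lambda_{n-1},hb_n\}$.*

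**Proof.** For $z\in S$, monotonicity gives

$$|x_{n+1}-z|^2+\lambda_n^2|g_{n+1}|^2\le|x_n-z|^2.\tag{7}$$

Thus $\lambda_n|g_{n+1}|$ is at most $R$ and tends to $0$. By Lemma 2.1, inequality (6) holds with $\omega=1$, $\gamma=0$ and $\alpha=h$.

If $u_n\le u_0$, then $|g_{n+1}|\le|g_n|\le r^{-n}|g_0|$. Otherwise $\lambda_n\ge\lambda_0r^n$, so $|g_{n+1}|\le r^{-n}R/\lambda_0$. This proves the first bound. Since $u_{n+1}\le ru_n$, (6) also gives

$$\lambda_n|g_{n+1}|\ge\lambda_0u_0^{-\beta}r^{-1-\beta}u_{n+1}^{1+\beta},$$

so $u_n\to0$. Finally, $g_n\to0$ implies that all weak cluster points of $(x_n)$ lie in $S$. Weak convergence follows from (7) and Opial's lemma. $\square$

**Remark 3.2.** If $A=\partial\phi$, then $\phi(x_n)-\min\phi\le R|g_n|$, so the values converge at the same rate. The rule can also be written in terms of residuals alone, because

$$b_n=\lambda_{n-1}\frac{|g_n|^2}{\langle g_n,g_{n-1}-g_n\rangle}.$$

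Through the duality of [17], it is therefore a penalty update for the method of multipliers. It resembles Powell's rule [15] of raising the penalty when the residual stalls.

### 3.2. Error bounds and inexact steps

**Theorem 3.3.** *Let $\sigma\in[0,1[$, $\gamma\in[-1,1]$ and $h>(1+\sigma)(1-\omega)$. Let $r>1$ solve*

$$(1+\sigma)\,r^{1-\gamma}(r-\omega)=h,$$

*and let $\Gamma$ be as in Lemma 2.2. Consider a sequence satisfying (3), with the steplengths of (PPS). Then $|g_n|=O(r^{-n})$ in each of the following cases:*

*(a) $\sigma=0$, $S\ne\emptyset$ and $\operatorname{dist}(x_n,S)=O(|g_n|^\gamma)$.*

*(b) $A=\partial\phi$, where $\phi$ is proper, lower semicontinuous, convex and bounded below, and $\phi(x_n)-\inf\phi=O(|g_n|^{1+\gamma})$. For $\gamma=-1$ this last condition is automatic.*

**Proof.** Lemma 2.1 gives (5) with $\alpha=h/(1+\sigma)$. In case (a), inequality (7) yields $\lambda_n|g_{n+1}|^2\le|g_n|\operatorname{dist}(x_n,S)$. In case (b), convexity and (4) yield

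$$\phi(x_n)-\phi(x_{n+1})\ge\langle g_{n+1},x_n-x_{n+1}\rangle\ge\frac{\omega}{1+\sigma}\lambda_n|g_{n+1}|^2 ,$$

so in particular the values decrease. Lemma 2.2 applies in both cases. $\square$

**Remark 3.4.** Take $h=1$, $\sigma=0$ and $\Gamma\ge8$. We obtain $r=1.465\ldots$ if $\phi$ is merely bounded below, $r=1.618\ldots$ if it has a minimizer, and $r=2$ under a linear error bound. Under $(\mathcal H)$, case (a) holds with $\gamma=1/(q+1)$, so $M/m$ disappears from the rate.

### 3.3. Optimality of the rates

For $\sigma=0$, none of the above values of $r$ can be increased. For $\gamma\in\,]0,1]$ take $\phi(x)=|x|^{1+1/\gamma}$. For $\gamma\in\,]-1,0[$ use the same formula on $x>0$, and $+\infty$ elsewhere. The points $x_n=r^{-\gamma n}$ have $|g_n|$ proportional to $r^{-n}$. They satisfy (1) with $\lambda_n/\lambda_{n-1}=r^{1-\gamma}=h/(r-1)$, which is the secant rule. The cases $\gamma=0$ and $\gamma=-1$ follow by letting $\gamma$ decrease to these values.

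In finite dimension one can say exactly which convergence curves occur.

**Theorem 3.5.** *Let $\Gamma=+\infty$, let $(a_n)$ decrease strictly to $0$, and set*

$$\ell_n=a_{n+1}\prod_{j=1}^n\frac{ha_j}{a_{j-1}-a_j}.$$

*There is a run of (PPS) with $|g_n|=a_n$, for a strictly convex $\mathcal C^1$ function with a minimizer on some $\mathbb R^d$, if and only if $\sum\ell_n<\infty$. In that case one can take $d=1$.*

**Proof.** If the series converges, put $x_n=\sum_{j\ge n}\ell_j$ and $\lambda_0=1$. Choose $\phi'$ odd, continuous and strictly increasing, with $\phi'(x_n)=a_n$. By induction, (PPS) produces these points, with $\lambda_n=\ell_n/a_{n+1}$.

Conversely, Lemma 2.1 gives $|x_{n+1}-x_n|\ge\lambda_0\ell_n$. For $l>n$ we have $\phi(x_l)\le\phi(x_{n+1})$, so $\langle g_{n+1},x_{n+1}-x_l\rangle\ge0$ and $|x_{n+1}-x_l|\le|x_n-x_l|$. Thus the bounded curve $t\mapsto x_{\lfloor t\rfloor}$ is self-contracted. By [9], bounded self-contracted curves in $\mathbb R^d$, continuous or not, have finite length. $\square$

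**Remark 3.6.** With $r,\beta$ as in Theorem 3.1, the curve $a_n=r^{-n}(n+1)^{-s}$, $s>0$, occurs exactly when $s(1+\beta)>1$. Also, ratios $a_{n+1}/a_n$ arbitrarily close to $1$ can occur infinitely often, if each is followed by a small enough ratio. So the contraction at every step proved in [2] does not survive without $(\mathcal H)$.

## 4. Proximal point with curvature algorithm

### 4.1. Algorithm (PPC)

From now on $\phi$ is convex, of class $\mathcal C^2$, and has a minimizer. Given $h>0$, $\lambda_0>0$ and $\Gamma\in[2,+\infty]$, we consider (1) with

$$(PPC)\qquad\lambda_n=\min\{\Gamma\lambda_{n-1},\ h/\kappa_n\}\qquad(n\ge1).$$

Again $\Gamma=+\infty$ is allowed if no $\kappa_n$ vanishes, so the algorithm of [2] is included.

In an implicit step, the segment just travelled is parallel to the new gradient. Set $e_n=g_n/|g_n|$ and

$$K_n(\tau)=\langle\nabla^2\phi(x_n+\tau(x_{n-1}-x_n)).e_n,e_n\rangle\ge0.$$

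Then

$$\kappa_n=K_n(0),\qquad 1/b_n=\int_0^1K_n(\tau)\,d\tau.\tag{8}$$

**Theorem 4.1.** *Let $\phi$ be a continuous convex polynomial on $H$ of degree at most $2p$ that has a minimizer. Then Theorem 3.1 holds for (PPC), with $h/p^2$ in place of $h$ in the definition of $r$.*

**Proof.** The polynomial $K_n$ has degree at most $2p-2$. The $p$-point Gauss-Radau formula on $[0,1]$ is exact in this degree. Its weights are positive, and the weight at $0$ is $1/p^2$. So (8) gives $h/\kappa_n\ge(h/p^2)b_n$, and the last assertion of Theorem 3.1 applies. $\square$

A $\mathcal C^\infty$ convex function on $\mathbb R^d$ is *of finite type* at a minimizer $\bar x$ if $\phi-\phi(\bar x)$ vanishes to finite order at $\bar x$ along every line through $\bar x$. The minimizer is then unique.

**Lemma 4.2.** *If $\phi$ is of finite type at $\bar x$, then $x_n\to\bar x$, and there is $\alpha>0$ such that for all large $n$*

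$$\lambda_n\ge\lambda_{n-1}\min\Big\{2,\frac{\alpha}{\rho_n-1}\Big\}.\tag{9}$$

**Proof.** By (7) the iterates are bounded. So $(\kappa_n)$ is bounded and $\inf\lambda_n>0$. Then (7) gives $g_n\to0$, hence $x_n\to\bar x$.

By compactness, there are $a\ge2$ and $c>0$ such that $\sum_{j=2}^a|\partial_e^j\phi(x)|\ge c$ for all unit vectors $e$ and all $x$ near $\bar x$. Let $\delta=|x_n-x_{n-1}|$, and let $P_n$ be the Taylor polynomial of $K_n$ at $0$ of degree $a-2$. Then $K_n=P_n+O(\delta^{a-1})$ on $[0,1]$, while equivalence of norms gives $\int_0^1|P_n|\ge c'\delta^{a-2}$. For large $n$ it follows that

$$K_n(0)=P_n(0)\le C\int_0^1|P_n|\le2C\int_0^1K_n .$$

We conclude by (8) and Lemma 2.1. $\square$

### 4.2. A rate depending only on the dimension

Lemmas 2.2 and 4.2 already give linear convergence, but the constant $\alpha$ depends on $\phi$. We now remove this dependence.

**Theorem 4.3.** *For every $d$ there is $c_d>0$ with the following property. Let $\phi:\mathbb R^d\to\mathbb R$ be convex and have a minimizer. Assume that $\phi$ is real-analytic, or of class $\mathcal C^\infty$ and of finite type at its minimizer. Then every sequence generated by (PPC) satisfies*

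$$\limsup_{n\to\infty}|\nabla\phi(x_n)|^{1/n}\le\exp(-c_d\min\{h,1\}).$$

We use the following normal form of Schulz [18]. Suppose that $\phi$ is of finite type at its minimizer $0$, with $\phi(0)=0$. Then there are an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_k$ and weights $0<w_1<\dots<w_k\le1/2$, reciprocals of even integers, with this property. Write $x=(x^1,\dots,x^k)$ and $\delta_tx=(t^{w_1}x^1,\dots,t^{w_k}x^k)$. As $t\downarrow0$,

$$\phi_t:=t^{-1}\phi\circ\delta_t\longrightarrow Q\quad\text{in }\mathcal C^2_{\rm loc},\tag{10}$$

where $Q$ is a convex polynomial, positive away from $0$, with $Q\circ\delta_t=tQ$. Being a coercive convex polynomial, $Q$ is strictly convex.

The idea is that, unless very long steps keep recurring, almost all steps join two points that are asymptotically on one orbit of $(\delta_t)$. Proposition 5.1 bounds the curvature along such chords.

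**Proof of Theorem 4.3.** If $\phi$ is analytic, its set of minimizers contains the line through any two of its points. It is thus an affine space $\bar x+V$. By convexity $\phi$ is invariant under translations by $V$, so the iterates stay in $x_0+V^\perp$. There the minimizer is unique, and analyticity makes it of finite type. We may therefore assume (10).

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\phi$, $h$ and the sequence, unless stated otherwise. All indices are taken large. Put

$$t_n=\phi(x_n)\downarrow0,\qquad\xi_n=\delta_{1/t_n}x_n .$$

By (10) and convexity, the sets $\{\phi_t\le1\}$ are uniformly bounded for small $t$. Hence $Q(\xi_n)\to1$ and

$$|x_n^j|\lesssim t_n^{w_j},\qquad|g_n^j|\lesssim t_n^{1-w_j},\qquad\kappa_n\lesssim t_n|\delta_{1/t_n}e_n|^2 .\tag{11}$$

Let $i$ be the smallest index such that $\xi_n^i\not\to0$, and set

$$w=w_i,\qquad\Lambda_n=\lambda_nt_n^{1-2w}.$$

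Let $P$ be the projection onto $V_i\oplus\dots\oplus V_k$. Convexity and the choice of $i$ give

$$\langle g_n,Px_n\rangle\ge t_n-\phi(x_n-Px_n)=(1-o(1))t_n .\tag{12}$$

Since $|Px_n|\lesssim t_n^w$, it follows that

$$|g_n|\ge|Pg_n|\gtrsim t_n^{1-w}.\tag{13}$$

**Step 1. The steplength reaches the scale of $V_i$.** We claim that for each $c>0$ there is $c'>0$ with the following property. If $m$ is large, $|\xi_m^i|\ge c$, and $m'>m$ is the first index with $|x_{m'}^i|\le|x_m^i|/2$, then $\Lambda_n\ge c'$ for some $n\in[m,m'[$.

On this interval, $t_n\asymp t_m$ and $|\xi_n^i|\ge c/2$. By (11), $|x_n^i-x_{n+1}^i|\lesssim\Lambda_nt_m^w$. Therefore $\sum_{m\le n<m'}\Lambda_n\gtrsim1$.

Call $n\in\,]m,m'[$ a *drop* if $\lambda_n<2\lambda_{n-1}$. By (9), $\rho_n>1+\alpha/2$ at each drop. Number the drops backwards by $l=0,1,\dots$. Since $|g_n|$ is nonincreasing, (13) gives $|g_n|\gtrsim(1+\alpha/2)^lt_m^{1-w}$ at drop number $l$. As $\lambda_{n-1}|g_n|^2\le t_{n-1}-t_n\le t_m$, we get $\Lambda_{n-1}\lesssim(1+\alpha/2)^{-2l}$ there.

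Between drops the steplengths at least double. So, with $\eta=\max_{m\le n<m'}\Lambda_n$,

$$1\lesssim\sum_{m\le n<m'}\Lambda_n\lesssim\eta+\sum_{l\ge0}\min\{\eta,(1+\alpha/2)^{-2l}\}.$$

The right side tends to $0$ with $\eta$, which proves the claim.

Call an infinite set of indices *regular* if $|\xi_n^i|$ and $\Lambda_n$ are bounded away from $0$ on it. By the claim, regular sets exist.

**Step 2. The case where $\Lambda_n\to\infty$ on every regular set.** Let $n$ run through a regular set and put $J_n=t_n/t_{n+1}$. By (13),

$$\lambda_nt_{n+1}^{1-w}\lesssim|P(x_n-x_{n+1})|\lesssim t_n^w .$$

So $J_n^{1-w}\gtrsim\Lambda_n\to\infty$, and consequently $|x_n^i-x_{n+1}^i|\asymp t_n^w$. Since $e_{n+1}$ is parallel to the step, we obtain $|e_{n+1}^j|\lesssim t_n^{w_j-w}\to0$ for $j>i$.

Now (11) gives $|g_{n+1}|\le Ct_{n+1}^{1-w}$, and then (12) gives $|\xi_{n+1}^i|\ge c_0$. Here $C$ and $c_0>0$ do not depend on the regular set. Moreover $|\delta_{1/t_{n+1}}e_{n+1}|\lesssim t_{n+1}^{-w}J_n^{1/2}$. By (11) and the steplength rule,

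$$\Lambda_{n+1}\gtrsim\min\{\Lambda_nJ_n^{2w-1},\ J_n^{-1}\}\gtrsim J_n^{-1}.$$

Apply Step 1 with $m=n+1$ and $c=c_0$. On $[m,m'[$ we have $|g_l|\asymp t_m^{1-w}$. So there are boundedly many drops, and by (9) each divides the steplength by a bounded factor. Within $\log_2J_n+O(1)$ steps we therefore reach the set

$$I=\{l:\ |\xi_l^i|\ge c_0/2,\ \Lambda_l\ge c'\}.$$

Thus $I$ is regular, and its successive elements satisfy $n_{s+1}-n_s\le(1+o(1))\log_2J_{n_s}$. For $n_s<n\le n_{s+1}$ this gives

$$t_n\le t_0/(J_{n_1}\cdots J_{n_s})\le2^{-(1-o(1))n}.$$

Since $|g_n|^2\lesssim t_n$, we obtain $\limsup|g_n|^{1/n}\le2^{-1/2}$. This settles the present case. From now on we assume that $\Lambda_n$ is bounded on some regular set.

**Step 3. Limit steps.** Take any regular set on which $\Lambda_n$ is bounded. Along a subsequence,

$$\xi_n\to\xi,\qquad\xi_n':=\delta_{1/t_n}x_{n+1}\to\xi',\qquad\Lambda_n\to\Lambda\in\,]0,\infty[ .$$

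We call $(\xi,\xi',\Lambda)$ a *limit step*. Equation (1) reads

$$(\xi_n-\xi_n')^j=\Lambda_n\,t_n^{2(w-w_j)}\,\nabla_j\phi_{t_n}(\xi_n').$$

Hence the components of $\xi$ and $\xi'$ with $j<i$ vanish, and $\nabla_jQ(\xi')=0$ for $j>i$. For $y\in V_i$ define

$$\psi(y)=\min\{Q(y+v):\ v\in V_{i+1}\oplus\dots\oplus V_k\},$$

and let $v(y)$ be the unique minimizer. Then $v(t^wy)=\delta_tv(y)$. The function $\psi$ is convex, positive away from $0$, and positively homogeneous of degree $1/w$. It is touched from above at $y$ by $Q(\cdot+v(y))$, so it is differentiable and $\nabla\psi$ has a Lipschitz constant $L$ on $\{\psi\le1\}$. The function $N=\psi^w$ is the gauge of this set, hence is convex.

Let $y,y'$ be the $V_i$-components of $\xi,\xi'$. We have shown that

$$y=y'+\Lambda\nabla\psi(y'),\qquad\xi'=y'+v(y').$$

In particular $y'\neq0$, and

$$t_{n+1}/t_n\to\psi(y'),\qquad|\xi_{n+1}^i|\to|y'|/N(y'),\qquad t_n^{w-1}g_{n+1}\to\nabla\psi(y').\tag{14}$$

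For the last limit, use (11) when $j<i$, and $|g_{n+1}^j|\lesssim t_n^{w_j}/\lambda_n$ when $j>i$.

Put $\Delta=\xi-\xi'$, so that $\langle\nabla Q(\xi'),\Delta\rangle=\Lambda|\nabla\psi(y')|^2>0$. With $s=x_n-x_{n+1}$,

$$\lambda_n\kappa_{n+1}=\frac{\langle\nabla^2\phi(x_{n+1}).s,s\rangle}{\langle g_{n+1},s\rangle}\longrightarrow K:=\frac{\langle\nabla^2Q(\xi').\Delta,\Delta\rangle}{\langle\nabla Q(\xi'),\Delta\rangle}.\tag{15}$$

For small $|\tau|$ we have

$$Q(\xi'+\tau\Delta)\ge\psi(y'+\tau(y-y'))\ge\big(N(y')+\tau\langle\nabla N(y'),y-y'\rangle\big)^{1/w},$$

with equality at $\tau=0$. Comparing second derivatives gives $K\ge(1-w)\Lambda|\nabla\psi(y')|^2/\psi(y')$. Since $\lambda_{n+1}/\lambda_n\to\min\{\Gamma,h/K\}$, we conclude that

$$0<\lim\Lambda_{n+1}\le\frac{h\,\psi(y')^{2-2w}}{(1-w)|\nabla\psi(y')|^2}\le C_0.\tag{16}$$

By homogeneity, $C_0$ is independent of the limit step.

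**Step 4. All late steps are close to limit steps.** Let

$$B=\{n:\ |\xi_n^i|\ge c,\ c\le\Lambda_n\le C\}.$$

By (14) and (16), if $C>C_0$ is large and $c$ is small, then $B$ contains infinitely many pairs $n-1,n$.

Consider a limit step along the second members of such pairs. Step 3, applied to $n-1$, gives $\xi=y+v(y)$, $\psi(y)=1$ and $t_n^{w-1}g_n\to\nabla\psi(y)$. Thus

$$\lim\rho_{n+1}=|\nabla\psi(y)|/|\nabla\psi(y')|\le1+L\Lambda,$$

and (9) yields

$$\lim\Lambda_{n+1}\ge\psi(y')\min\{2\Lambda,\alpha/L\}.$$

Since $|y-y'|\le L\Lambda|y'|$, the value $\psi(y')$ is bounded away from $0$ for $\Lambda\le C$, and tends uniformly to $1$ as $\Lambda\to0$. So, if $c$ is small enough, the right side exceeds $c$ for all $\Lambda\in[c,C]$. We may also assume that $c<\min_{z\ne0}|z|/N(z)$.

Together with (14) and (16), this shows that for large $n$, $n-1,n\in B$ implies $n+1\in B$. Hence $B$ contains all large integers. In particular $(\rho_n)$ is bounded, and $\lambda_{n+1}/\lambda_n\ge\Lambda_{n+1}/\Lambda_n\ge c/C$ for large $n$.

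**Step 5. Almost all steps follow a dilation orbit.** In a limit step, $y=y'+se$, where $s>0$ and $e$ is the unit vector along $\nabla N(y')$. Convexity and homogeneity of $N$ give

$$\frac{N(y)}{N(y')}\ge\frac{\langle e,y\rangle}{\langle e,y'\rangle}\ge\frac{|y|}{|y'|},$$

and the last inequality is strict unless $y'$ is parallel to $e$. This is the monotonicity of the Rayleigh quotient, known for homogeneous gradient flows [7].

The bounded sequence $F_n=1/|\xi_n^i|$ therefore satisfies $\liminf(F_n-F_{n+1})\ge0$. Its increments telescope, so the Cesàro means of $|F_n-F_{n+1}|$ tend to $0$. Hence $F_n-F_{n+1}\to0$ along a set $D$ of density one. In each limit step along $D$ we have $y=e^{uw}y'$ for some $u>0$. Consequently

$$\xi=\delta_{e^u}\xi',\qquad\lim\rho_{n+1}=e^{u(1-w)}\ge e^{u/2}.$$

Apply Proposition 5.1 to $q(z)=Q\big(\sum_jz_j(\xi')^j\big)/Q(\xi')$. It gives

$$\langle\nabla^2Q(\xi').\Delta,\Delta\rangle\le C_du^2e^{C_du}Q(\xi'),$$

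where $C_d$ depends only on $d$. By Euler's identity for $\psi$,

$$\langle\nabla Q(\xi'),\Delta\rangle=\frac{e^{uw}-1}{w}\,Q(\xi')\ge uQ(\xi').$$

So $K\le C_due^{C_du}$ in (15). With $E=2C_d+4C_d/h$, it follows that

$$\lim\frac{\lambda_{n+1}}{\lambda_n}\ge\min\{2,h/K\}\ge2e^{-Eu/2}\ge2\lim\rho_{n+1}^{-E}.$$

Thus $\lambda_{n+1}/\lambda_n\ge(2-o(1))\rho_{n+1}^{-E}$ along $D$. For the other indices, which have density zero, we use the last bound of Step 4. Multiplying, we get

$$\lambda_n\ge2^{\,n-o(n)}\,(|g_n|/|g_0|)^{E}.$$

Since $\lambda_n|g_{n+1}|$ is bounded and $|g_{n+1}|\le|g_n|$, we obtain $\limsup|g_n|^{1/n}\le2^{-1/(E+1)}$. This bound has the required form. $\square$

**Remark 4.4.** Theorem 4.3 is asymptotic, and the time needed to reach the rate may depend on $\phi$ and on the starting data. We do not know whether $c_d$ can be chosen independent of $d$.

### 4.3. Failure for smooth functions

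**Theorem 4.5.** *For every $h>0$ there is an even $\mathcal C^\infty$ function $\phi:\mathbb R\to\mathbb R$, with $\phi''>0$ away from $0$, for which (PPC) with $\Gamma=+\infty$ has the trajectory $x_n=1/n$, $n\ge n_0$, and $\phi'(x_n)=e^{-\sqrt n}$.*

**Proof.** Let $f(x)=\exp(-x^{-1/2})$ and $a_n=f(1/n)=e^{-\sqrt n}$. It suffices to arrange that

$$\phi'(x_n)=a_n,\qquad\phi''(x_n)=m_n:=hn(n+1)a_{n+1}.$$

Take an even smooth function $\chi$, supported in $]-1,1[$, with $0\le\chi\le1=\chi(0)$. Set $\phi(0)=\phi'(0)=0$ and, for $x>0$,

$$\phi''(x)=f'(x)+\sum_{n\ge n_0}\frac{m_n-f'(x_n)}{1-4/n}\Big[\chi\big(n^3(x-x_n)\big)-\frac4n\,\chi\big(4n^2(x-x_n)\big)\Big].$$

The summands have disjoint supports, and each has integral zero on both sides of $x_n$. So the two interpolation conditions hold.

On the support of the $n$-th summand, $f'\asymp n^{3/2}a_n$, whereas the negative part of that summand is $O(na_n)$. Hence $\phi''>0$ on $]0,\infty[$ if $n_0$ is large. Finally, each derivative of the $n$-th summand is bounded by a power of $n$ times $e^{-\sqrt n}$. So the even extension of $\phi$ is smooth at $0$. $\square$

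On this same function, (PPS) converges at the rate of Theorem 3.1.

## 5. A Bernstein inequality independent of the degree

It remains to prove the estimate used in Step 5. The notation of this section is independent of the preceding ones, and **all constants depend only on $k$**. We write $e^{uw}=(e^{uw_1},\dots,e^{uw_k})$ and $\mathbf 1=(1,\dots,1)$.

**Proposition 5.1.** *Let $0<w_1<\dots<w_k$. Let $q$ be a nonnegative convex polynomial on $\mathbb R^k$ such that $q(\mathbf 1)=1$ and $q(e^{uw_1}z_1,\dots,e^{uw_k}z_k)=e^uq(z)$ for all $u$ and $z$. Then for every $u>0$*

$$\langle\nabla^2q(\mathbf 1).(e^{uw}-\mathbf 1),\,e^{uw}-\mathbf 1\rangle\le Cu^2e^{Cu}.$$

Let $\mathcal E$ be the complex span of the functions $1,e^{w_1X},\dots,e^{w_kX}$. Let $\|f\|_T$ be the maximum of $|f|$ on the complex disc $|X|\le T$. We identify a linear functional $L$ on $\mathcal E$ satisfying $L1=1$ with the point $(Le^{w_jX})_j\in\mathbb C^k$, so that $q(L)$ makes sense. We write $L=L'+\mathrm iL''$, where $L'$ and $L''$ are real on real functions. Four facts will be used.

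**(E1)** If $L$ is real, $L1=1$, and $Lf\ge0$ for all $f\in\mathcal E$ that are nonnegative on $]-\infty,R]$, then $0\le q(L)\le e^R$. Indeed, by separation, $L$ lies in the closed convex hull of $\{e^{Xw}:X\le R\}$.

**(E2)** Each compact interval $I$ carries a probability measure $\mu_I$ such that $\mu_If\ge\max_If/(k+1)$ for all $f\in\mathcal E$ that are nonnegative on $I$. Take a measure representing the centroid of the convex hull of $\{e^{Xw}:X\in I\}$. The inequality is then Minkowski's bound for nonnegative affine functions at the centroid of a convex body [4].

**(E3)** For real $f\in\mathcal E$ we have $\|f\|_T\le2\max_{[-12kT,12kT]}|f|$. Indeed, Borwein and Erdélyi [5] proved that $|f'(y)|\le(2k-1)\delta^{-1}\max_{[y-\delta,y+\delta]}|f|$. Iterating gives $|f^{(m)}(0)|\le(2km/R)^m\max_{[-R,R]}|f|$, and we sum the Taylor series.

**(E4)** The total degree of $q$ in $z_j,\dots,z_k$ is at most $1/w_j$, because every monomial $z^a$ of $q$ satisfies $\sum a_lw_l=1$. Also, the modulus of a polynomial of degree $m$ at a fixed complex point is at most $C^m$ times its maximum modulus on a fixed real box.

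Define

$$\Omega_T=\{L:\ |Lf-f(0)|\le\|f-f(0)\|_T\ \text{ for all }f\in\mathcal E\},\qquad M(T)=\log\max_{\Omega_T}|q| .$$

The function $M$ is nondecreasing. Every $L\in\Omega_T$ satisfies $|Lf|\le3\|f\|_T$. Conversely, if $L1=1$ and $|Lf|\le C\|f\|_T$ for all $f$, with $C\ge1$, then $L\in\Omega_{CT}$ by Schwarz's lemma.

**Lemma 5.2.** *We have $M(T)\le CT$ for all $T>0$.*

**Proof.** We descend through the scales $1/w_1>\dots>1/w_k$.

*The largest scales.* Let $T\ge1/w_1$ and $L\in\Omega_T$. Put $R=12kT$ and $\mu=\mu_{[-R,R]}$. By (E2) and (E3), the functional $\mu+\eta_1(L'-\mu)+\eta_2L''$ satisfies the hypotheses of (E1) for real $|\eta_1|,|\eta_2|\le c$. Extrapolating to $(\eta_1,\eta_2)=(1,\mathrm i)$ by (E4), we get $|q(L)|\le e^RC^{1/w_1}\le e^{C'T}$.

*Reduction of the inductive step.* Assume the bound for all $T\ge S:=1/w_j$. We shall prove it for

$$T=\varepsilon S,\qquad\varepsilon\le\varepsilon_0,\qquad w_{j+1}T\ge K,\tag{17}$$

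where $\varepsilon_0$ is a small constant and $K$ a large one. The last condition is omitted if $j=k$. By monotonicity of $M$, this extends the bound, with a larger constant, to all $T\ge1/w_{j+1}$, or to all $T>0$ if $j=k$.

Let $L\in\Omega_T$. For small $\varepsilon_0$ we can write $Le^{w_1X}=e^{w_1\tau}$ with $\tau\in\mathbb C$, $|\tau|\le4T$. Replacing $L$ by $f\mapsto L(f(\cdot-\tau))$ multiplies $q(L)$ by $e^{-\tau}$. It therefore suffices to bound $q(L)$ when

$$L1=Le^{w_1X}=1,\qquad|Lf|\le3\|f\|_{5T}.\tag{18}$$

Put $R=120kT$; we may assume $R\le S/2$. Let $\mu=\mu_{[0,R]}$, and let $\nu$ be the uniform probability measure on $[-S,0]$.

*Slow and rapid parts.* Split a real $f\in\mathcal E$ as $f_s+f_r$, where $f_s$ contains the exponents $0,w_1,\dots,w_j$. Set

$$A=\max_{[-R,R]}|f_s|,\qquad B=\|f_s\|_S,\qquad D=\sup_{]-\infty,R]}|f_r| .$$

The function $f_r$ is annihilated by $\prod_{l>j}(\Theta-e^{-w_lT})$, where $\Theta f=f(\cdot-T)$. With $\delta=(1+e^{-K})^k-1$, this gives $|f_r|\le\delta D$ on $]-\infty,R-kT]$. For $\delta<1$ we deduce, using (E3),

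$$|f_r|\le\delta D\ \text{ on }]-\infty,R/2],\qquad D=\max_{[0,R]}|f_r|,\qquad|Lf_r|\le6\delta D.\tag{19}$$

The function $f_s(S\,\cdot)$ solves a monic linear differential equation of order $j+1$ with bounded constant coefficients. Compactness of the coefficients and of the normalized initial data gives

$$B\le C\,\nu|f_s| .\tag{20}$$

Hence $B\le C(\|f\|_S+\delta D)$, while $D\le\|f\|_S+B$. For small $\delta$ it follows that

$$B+D\le C\|f\|_S.\tag{21}$$

Now subtract from $f_s$ the function $f_s(0)+f_s'(0)(e^{w_1X}-1)/w_1$. The remainder is $O(B)$ on the disc of radius $S$ and vanishes to second order at $0$. So (18) gives

$$|Lf_s-f_s(0)|\le C\varepsilon^2B.\tag{22}$$

*A family of functionals.* For $\zeta\in\mathbb C$ and $\eta=(\eta_0,\eta_1,\eta_2)\in\mathbb C^3$, put $\theta=\zeta^2+\varepsilon^2$ and

$$L_{\zeta,\eta}f=L'f_s+\frac\zeta\varepsilon L''f_s+\theta\big(\nu f_s-f_s(0)\big)+\eta_0\,\mu f_r+\eta_1L'f_r+\eta_2L''f_r .$$

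Then $L_{\zeta,\eta}1=1$, and $L_{\zeta,\eta}=L$ for $\zeta=\mathrm i\varepsilon$, $\eta=(0,1,\mathrm i)$. If $|\zeta|\le1/2$ and all $|\eta_l|\le1$, then (19), (21) and (22) show that $L_{\zeta,\eta}\in\Omega_{CS}$. The induction hypothesis gives

$$\log|q(L_{\zeta,\eta})|\le CS.\tag{23}$$

We next find real parameters for which (E1) applies. Let $f\ge0$ on $]-\infty,R]$. By (19), $f_s\ge-\delta D$ on $]-\infty,R/2]$. We claim that

$$\nu f_s\ge cB-2\delta D,\qquad f_s(0)\ge cA-C(\delta D+\varepsilon^2B),\qquad\mu f_r\ge cD-2A,\tag{24}$$

with $c\in\,]0,1[$ and $C$ independent of $K$ and $\varepsilon_0$.

The first inequality follows from (20). For the second, note that the affine Taylor polynomial $p$ of $f_s$ at $0$ differs from $f_s$ by at most $C\varepsilon^2B$ on $[-R,R]$. The affine function $p+\delta D+C\varepsilon^2B$ is nonnegative on $[-R/2,R/2]$. Its modulus on $[-R,R]$ is therefore at most three times its value at $0$. For the third, (E2) and (19) give $\mu f\ge(D-A)/(k+1)$, and $\mu f_s\le A$.

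Take $\zeta$ and $\eta$ real, with $|\zeta|\le1/2$, $\eta_0\ge0$ and $|\eta_1|,|\eta_2|\le1$. Then $\theta\le1/2$, and (19), (22) and (24) yield

$$L_{\zeta,\eta}f\ge(c/2-2\eta_0)A+(c\zeta^2-C\varepsilon|\zeta|-C\varepsilon^2)B+(c\eta_0-C\delta)D .$$

Restrict $\eta$ to the box $\mathcal B=[c/8,c/4]\times[-1,1]^2$. Choose $K$ so large that the coefficient of $D$ is nonnegative. The coefficient of $B$ is nonnegative when $|\zeta|\ge C_1\varepsilon$, for a suitable $C_1\ge1$. We take $\varepsilon_0\le1/(20C_1)$. By (E1),

$$\log|q(L_{\zeta,\eta})|\le R\qquad\text{for }\eta\in\mathcal B\text{ and real }\zeta\text{ with }C_1\varepsilon\le|\zeta|\le1/2 .\tag{25}$$

*Return to $L$.* Fix $\eta\in\mathcal B$. On the disc $|\zeta|<1/2$ with the two real slits of (25) removed, set

$$Z=\sqrt{C_1^2\varepsilon^2-\zeta^2}\quad(\operatorname{Re}Z>0),\qquad U(\zeta)=\frac2\pi\arg\frac{1+4\mathrm iZ}{1-4\mathrm iZ}\in\,]0,2[ .$$

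The function $U$ is harmonic. It is at least $1$ where $|Z|\ge1/4$, in particular near the circle, and $U(\mathrm i\varepsilon)\le C\varepsilon$. By (23), (25) and the maximum principle, the subharmonic function $\zeta\mapsto\log|q(L_{\zeta,\eta})|$ is at most $R+CS\,U$. Hence

$$\log|q(L_{\mathrm i\varepsilon,\eta})|\le R+C\varepsilon S\le CT\qquad(\eta\in\mathcal B).$$

Finally, $\eta\mapsto q(L_{\mathrm i\varepsilon,\eta})$ is a polynomial of degree at most $1/w_{j+1}\le T$, and is constant if $j=k$. Extrapolating to $\eta=(0,1,\mathrm i)$ by (E4), we obtain $\log|q(L)|\le CT$. This proves the bound in the range (17), and completes the induction. $\square$

**Proof of Proposition 5.1.** For $\tau\in\mathbb C$, the point $\mathbf 1+\tau(e^{uw}-\mathbf 1)$ corresponds to the functional $f\mapsto f(0)+\tau(f(u)-f(0))$. By Schwarz's lemma it lies in $\Omega_{|\tau|u}$ when $|\tau|\ge1$. On the circle $|\tau|=\max\{1,1/u\}$, Lemma 5.2 therefore gives

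$$\big|q\big(\mathbf 1+\tau(e^{uw}-\mathbf 1)\big)\big|\le e^{C(1+u)} .$$

Cauchy's estimate for the second derivative at $\tau=0$ gives the result. $\square$
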